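\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Os}{\mathcal{O}_*}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\bX}{\bar X}
\newcommand{\tZ}{\widetilde Z}
\newcommand{\tm}{\widetilde m}
\newcommand{\tE}{\widetilde E}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{center}
{\Large\textbf{A Sharp Long-Time Variance Floor for Multilevel Particle Filters for McKean-Vlasov Stochastic Differential Equations}}
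\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The multilevel particle filter (MLPF) of Awadelkarim and Jasra approximates the law of a McKean-Vlasov equation by two clouds of $M$ particles, which have steps $\Delta$ and $2\Delta$ and share their Brownian motions. At a fixed time the clouds contribute $\OO(\Delta/M)$ to the variance of a level increment. We show that over long times this contribution does not vanish with $\Delta$, and we find its exact exponent. We treat periodic models in dimension $d\geq2$ with additive noise, a generic analytic drift, a weak non-zero interaction of Kuramoto type, and a smooth likelihood bounded above and below. For large particle numbers and a suitable test function, the variance averaged over $C\log(1/\Delta)$ or more observations is at least $M^{-2/(2-\alpha)-o(1)}-\Delta^2$, and the exponent is sharp. Here $\alpha\in[0,1)$ is the largest zero of the moment Lyapunov function of one particle, and every value occurs. No coupling of the filter particles removes this floor. Consequently, with finest step at most $\epsilon$, a long-run mean square error of $\epsilon^2$ costs the MLPF at least $\epsilon^{-(5-2\alpha)+o(1)}$ per observation. When $\alpha=0$ this is the exponent of the single-level filter.
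\end{abstract}

\section{Introduction}

Let $d\geq 2$. The signal studied in this paper is the McKean-Vlasov stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
dX_t=\Big\{v(X_t)+\kappa\,\ee\int\zeta(X_t-x)\mu_t(dx)\Big\}dt+dW_t,\qquad X_0=x_0,
\end{equation}
where $\mu_t$ is the law of $X_t$, the functions $v:\R^d\to\R^d$ and $\zeta:\R^d\to\R$ are $2\pi$-periodic in each coordinate, $\ee\in\R^d$, and $\kappa\in\R$ is the strength of the interaction. It is a Kuramoto-type model in an external field. Noisy observations arrive at integer times, and the task is to approximate the filter $\pi_t$.

Awadelkarim and Jasra \cite{aj} proposed a particle filter (PF) and a multilevel particle filter (MLPF) for a class of models that contains \eqref{eq:sde}. Both replace $\mu_t$ by the empirical measure of an auxiliary cloud of $M$ interacting particles. Level $l$ of the MLPF uses two clouds, with steps $\Delta_l=2^{-l}$ and $2\Delta_l$, driven by the same Brownian motions. The central estimate \cite[Lemma A.9]{aj} is that the clouds perturb the level increment by $\OO(\Delta_l/M)$ in mean square. It lowers the cost per observation of a mean square error (MSE) of $\epsilon^2$ from $\OO(\epsilon^{-5})$ for the PF to $\OO(\epsilon^{-4}\log(\epsilon)^2)$ for the MLPF. The constants depend on time. Filters are run over long periods, and it is remarked in \cite[Section 2.3]{aj} that the variance of the PF can be uniform in time. We ask how much of the multilevel estimate can be made uniform.

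Other multilevel analyses for McKean-Vlasov SDEs, such as \cite{ht,nw,bs}, concern a fixed horizon. For ordinary SDEs, time-uniform multilevel bounds hold under contractivity \cite{gmsvz}, and the synchronous coupling is known to deteriorate for chaotic dynamics \cite{fg}. For the MLPF of \cite{jklz}, attention has centred on resampling. Time-uniform bounds for improved couplings are given in \cite{jy}, and a lower bound of order $\Delta_l/N$ for maximally coupled resampling, with $N$ filter particles, is given in \cite{bdj}. That lower bound vanishes with $\Delta_l$. Synchronization for the limiting McKean-Vlasov equation is studied in \cite{ggh}. We know of no earlier result on the size of the long-run discrepancy between two synchronously coupled finite clouds in the absence of contractivity.

The setting \eqref{eq:sde} with small $\kappa$ is a favourable one: the law converges exponentially fast, the filter is stable, and the error bound of the PF is uniform in time. Let $\alpha$ be the largest zero of the moment Lyapunov function of a single particle in the stationary mean field, and let $\beta=2/(2-\alpha)$. Under the assumptions of Section \ref{sec:ass}, for small $\kappa\neq0$, large particle numbers and horizons $T\geq Cl$, we prove the following.
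\begin{itemize}
\item However small $\Delta_l$ is, the two clouds separate. Once $\Delta_l^2$ is below $M^{-\beta}$ by a fixed power of $M$, the time-averaged squared distance between paired particles is $M^{1-\beta+o(1)}$.
\item For a suitable test function, the time-averaged variance of the level increment is at least $M^{-\beta-o(1)}-\Delta_l^2$. This holds for every coupling of the filter particles, and $\beta$ is the exact exponent.
\item With finest step at most $\epsilon$, a time-averaged MSE of $\epsilon^2$ costs the MLPF at least $\epsilon^{-(5-2\alpha)+o(1)}$.
\end{itemize}
When $\alpha>0$ a single particle is not chaotic, and there is no floor for $\kappa=0$ or for $M=\infty$. The floor is then produced by the interaction of finitely many particles, however weak it is.

A heuristic explains the exponent. If a fraction $\varrho$ of the pairs has separated, then the two mean fields differ by $r\approx\sqrt{\varrho/M}$. A forcing of size $r$ in turn separates a fraction $r^{\alpha}$ of the pairs. These relations balance at $r^2=M^{-\beta}$. The link between such power laws and a zero of the moment Lyapunov function is classical \cite{arnold,bax}. Amplification of small perturbations through weak or global coupling has been described, numerically and heuristically, in the physics literature \cite{daido,tk,tak}. The main work here is to prove that the balance is reached, starting from an arbitrarily small discretization error, although the forcing depends on the particles that it acts on.

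Section \ref{sec:approach} recalls the algorithms. Section \ref{sec:theory} states the results, and Section \ref{sec:ex} shows that the assumption on $v$ is generic and that every $\alpha\in[0,1)$ occurs. The main proofs are in the appendix.

\section{Approach}\label{sec:approach}

\subsection{State-Space Model}

We regard all processes as taking values in $\T=(\R/2\pi\mathbb{Z})^d$. The function $\zeta$ will be a trigonometric polynomial. Let $g:\T\to\R^{d'}$ list $\cos(j\cdot x)$ and $\sin(j\cdot x)$ for one $j$ from each pair $\pm j$ of its frequencies. Then $\zeta(x-y)\ee=f(x)g(y)$ for a matrix-valued trigonometric polynomial $f$, and the drift in \eqref{eq:sde} is $A(X_t,\mu_t(g))$, where
$$
A(x,m)=v(x)+\kappa f(x)m .
$$
The observation at time $t\in\mathbb{N}$ has likelihood $G(X_t,y_t)$, and $\pi_t$ is the conditional law of $X_t$ given $y_1,\dots,y_t$. The data are fixed and arbitrary, and no constant will depend on them.

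\subsection{Approximating the Law}

Let $B^1,\dots,B^M$ be independent Brownian motions and let $\underline u=\Delta_l\lfloor u/\Delta_l\rfloor$. The fine cloud is the interpolated Euler scheme
$$
Z^i_t=x_0+\int_0^tA(Z^i_{\underline u},m_{\underline u})\,du+B^i_t,\qquad m_t=\mu^M_t(g),\qquad \mu_t^M=\frac1M\sum_{i=1}^M\delta_{Z^i_t}.
$$
For $l\geq1$, the coarse cloud $(\tZ^i_t,\tm_t,\widetilde\mu^M_t)$ is defined in the same way, with step $2\Delta_l$ and the same $B^i$. This is Algorithm 3 of \cite{aj}.

\subsection{Particle Filter}

Given the fine cloud, let $P^l_t$ be the transition kernel over $[t-1,t]$ of the Euler scheme with drift $A(\cdot,m_{\underline u})$ and a new Brownian motion. Set $\pi_0^{l,M,N}=\delta_{x_0}$. At time $t$ the PF draws $N$ independent points from $\pi_{t-1}^{l,M,N}P^l_t$. The measure $\pi_t^{l,M,N}$ gives these points weights proportional to $G(\cdot,y_t)$.

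\subsection{Multilevel Particle Filter}

A coupled PF runs $\pi^{l,M,N}_t$ together with the analogous filter $\widetilde\pi_t^{l-1,M,N}$ for the coarse cloud. We allow any joint construction with the following two properties.
\begin{enumerate}
\item Given the clouds and both filters up to time $t-1$, each of the two samples at time $t$ has the law described above.
\item The filters and clouds up to time $t$ are independent of the increments of the $B^i$ after time $t$.
\end{enumerate}
Algorithm 5 of \cite{aj} is one such construction. The level increment and the MLPF estimator are
$$
D_t^{l,M,N}(\varphi)=\pi_t^{l,M,N}(\varphi)-\widetilde\pi_t^{l-1,M,N}(\varphi),\qquad
\widehat{\pi^L_t(\varphi)}=\pi_t^{0,M_0,N_0}(\varphi)+\sum_{l=1}^LD_t^{l,M_l,N_l}(\varphi),
$$
where the levels are simulated independently. Following \cite{aj}, the cost per observation is counted as $\sum_{l=0}^L\Delta_l^{-1}M_l(M_l+N_l)$.

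\section{Theoretical Analysis}\label{sec:theory}

\subsection{Notation}

We write $\dd$ for the distance on $\T$, $|\cdot|$ for the Euclidean or Hilbert-Schmidt norm, $|\cdot|_k$ for the norm of $\mathcal{C}^k(\T)$, and $\|\cdot\|_k$ for the norm of $\mathbb{L}_k(\PP)$. For a random vector, $\Var[Y]=\E|Y-\E Y|^2$.

Suppose that \eqref{eq:sde} has a unique invariant law $\mu_*$ on $\T$. Put $m_*=\mu_*(g)$ and $A_*=A(\cdot,m_*)$. The \emph{reference flow} and its Jacobian are
$$
d\bX^x_t=A_*(\bX^x_t)dt+dW_t,\quad \bX_0^x=x,\qquad J_t=\nabla_x\bX^x_t .
$$
For a unit vector $u$ define
\begin{equation}\label{eq:alpha}
\Lambda(p)=\lim_{t\to\infty}\frac1t\log\E|J_tu|^p,\qquad \alpha=\max\{p\geq0:\Lambda(p)\leq0\},\qquad\beta=\frac{2}{2-\alpha}.
\end{equation}

\subsection{Assumptions}\label{sec:ass}

\begin{itemize}
\item[(\textbf{A1})] The field $v$ is real-analytic. The function $\zeta$ is a trigonometric polynomial. Its frequencies include the standard basis vectors, and none of them is orthogonal to $\ee$.
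\item[(\textbf{A2})] (i) There is $c>0$ such that $\max_x w\cdot\{v(x+z)-v(x)\}\geq c|w||z|$ for all $w\in\R^d$ and $z\in[-\pi,\pi]^d$.

(ii) If $u\in\R^d$, $z\in\R^{d'}$ and $\nabla v(x)u+f(x)z$ does not depend on $x$, then $u=0$ and $z=0$.
\item[(\textbf{A3})] Each $G(\cdot,y)$ is periodic, $\sup_y|G(\cdot,y)|_2<\infty$ and $\inf_{x,y}G(x,y)>0$.
\end{itemize}
These models satisfy the assumptions made on the model in \cite{aj}, with a constant diffusion coefficient. (The drift is cut off for values of the interaction outside the range of $\zeta$.)

\subsection{Main Theorems}

The first statement makes sense of \eqref{eq:alpha} and records the benchmark for the PF, which follows from standard stability arguments.

\begin{prop}\label{prop:pf}
Assume (A1-3). There is $\kappa_0>0$, depending only on $(v,\zeta,\ee)$, such that the following hold for $|\kappa|\leq\kappa_0$.
\begin{enumerate}
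\item[(i)] The invariant law $\mu_*$ exists and is unique. The limit $\Lambda(p)$ exists and does not depend on $(x,u)$. Moreover $\alpha\in[0,1)$, so that $\beta\in[1,2)$.
\item[(ii)] For $\varphi\in\mathcal{C}^1(\T)$ there is $C<\infty$ such that for all $l,M,N$
$$
\sup_{t\in\mathbb{N}}\E\big|\pi_t^{l,M,N}(\varphi)-\pi_t(\varphi)\big|^2\leq C\Big(\Delta_l^2+\frac1M+\frac1N\Big).
$$
\end{enumerate}
\end{prop}

\begin{theorem}\label{thm:cloud}
Assume (A1-2) and $0<|\kappa|\leq\kappa_0$. For every $\gamma>0$ there is $C<\infty$ such that, whenever $M\geq C$, $\Delta_l^2\leq M^{-\beta-\gamma}$ and $T\geq Cl$,
$$
M^{1-\beta-\gamma}\leq\frac1T\sum_{t=1}^T\E\,\dd(Z^1_t,\tZ^1_t)^2\leq\sup_{t\in\mathbb{N}}\E\,\dd(Z^1_t,\tZ^1_t)^2\leq M^{1-\beta+\gamma}.
$$
\end{theorem}

\begin{theorem}\label{thm:filter}
Assume (A1-3) and $0<|\kappa|\leq\kappa_0$. There is a vector-valued trigonometric polynomial $\varphi$, depending only on the model, with the following property. For every $\gamma>0$ there is $C<\infty$ such that, for every coupled PF and all $l\geq1$, $M,N\geq C$ and $T\geq Cl$,
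$$
M^{-\beta-\gamma}-\Delta_l^2\leq\frac1T\sum_{t=1}^T\Var\big[D_t^{l,M,N}(\varphi)\big]\leq\sup_{t\in\mathbb{N}}\E\big|D_t^{l,M,N}(\varphi)\big|^2\leq C\Big(M^{-\beta+\gamma}+\Delta_l^2+\frac1N\Big).
$$
\end{theorem}

For $0<q<\alpha$, Lemma \ref{lem:upper} gives $\sup_{t\in\mathbb{N}}\E\,\dd(Z^1_t,\tZ_t^1)^2\leq C(\Delta_l^q+M^{-q/(2-q)})$ for all $l$ and $M$, including when $\kappa=0$. Letting $M\to\infty$ gives the time-uniform bound $C\Delta_l^q$, both for non-interacting particles and for the Euler schemes of the limiting equation. So when $\alpha>0$ the floor needs both $\kappa\neq0$ and $M<\infty$.

\subsection{Comments on Computational Cost}

The levels are independent, so the MSE of the MLPF is at least the variance of its last increment. For $L\geq1$, $M_L,N_L\geq C$ and $T\geq CL$, Theorem \ref{thm:filter} therefore gives
\begin{equation}\label{eq:mse}
\Delta_L^2+\frac1T\sum_{t=1}^T\E\big|\widehat{\pi^L_t(\varphi)}-\pi_t(\varphi)\big|^2\geq M_L^{-\beta-\gamma}.
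\end{equation}

\begin{cor}\label{cor:cost}
In the setting of Theorem \ref{thm:filter}, for every $\gamma>0$ there is $C<\infty$ such that the following holds for $\epsilon\in(0,1)$. If $\Delta_L\leq\epsilon$, $M_L,N_L\geq C$, and the MSE of the MLPF averaged over $T\geq CL$ observations is at most $\epsilon^2$, then its cost per observation is at least $C^{-1}\epsilon^{-(5-2\alpha)+\gamma}$.
\end{cor}

\begin{proof}
By \eqref{eq:mse} with $\gamma/4$ in place of $\gamma$, we have $M_L\geq(2\epsilon^2)^{-1/(\beta+\gamma/4)}$. The cost is at least $M_L^2/\epsilon$, and $4/\beta=4-2\alpha$.
\end{proof}

A finest step of order $\epsilon$ is the choice made in \cite{aj}, and it matches the first-order bias of the Euler scheme. For $\alpha<1/2$ the exponent $4$ therefore cannot be kept over long times. For $\alpha=0$ the bound has the exponent $5$, which the PF attains by Proposition \ref{prop:pf}. For $\alpha>0$ we do not claim that the cost bound is attained, since coupled resampling may cause further losses.

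The parameters recommended in \cite{aj} have $M_L$ of order $\epsilon^{-7/6}|\log\epsilon|$. If $\alpha<5/6$, then \eqref{eq:mse} shows that they miss the target $\OO(\epsilon^2)$ by a power of $\epsilon$ within $\OO(|\log\epsilon|)$ observations. For any $\alpha$, one can also fix $M_L$ and let all the other particle numbers grow. The bound in \cite[Theorem 3.2]{aj} is then $C_t\,\OO(L2^{-L})$, so \eqref{eq:mse} forces $\max_{t\leq T}C_t$ to grow exponentially in $T$ for some component of $\varphi$.

A trigonometric kernel can be summed in $\OO(M)$ operations instead of $\OO(M^2)$. With that accounting the PF costs $\OO(\epsilon^{-3})$, and the lower bound of Corollary \ref{cor:cost} becomes $C^{-1}\epsilon^{-(3-\alpha)+\gamma}$. Note that $3-\alpha>2$ for every model in the class. All of these lower bounds concern synchronously coupled clouds. They show that an improvement has to change the treatment of the clouds, and cannot come from the coupling of the filter particles alone.

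\section{Examples}\label{sec:ex}

\subsection{Generic Drifts}

Fix $\zeta$ and $\ee$ as in (A1). Assumption (A2) is open in the $\mathcal{C}^1$ topology. It is also dense. The function of $x$ in (A2)(i) has mean zero, so its maximum is at least half the modulus of any of its Fourier coefficients:
\begin{equation}\label{eq:fourier}
\max_xw\cdot\{v(x+z)-v(x)\}\geq\tfrac12|w\cdot\operatorname{Re}\hat v(j)|\,|e^{\mathrm{i}j\cdot z}-1|,\qquad j\in\mathbb{Z}^d.
\end{equation}
Let $e_1,\dots,e_d$ be the standard basis and put $j_i=ne_i$ with $n$ large. Perturb the coefficients of $v$ at the frequencies $j_i$ and $j_i+e_k$ so that any $d$ of their real parts are linearly independent. Given $z$, choose $k$ with $|z_k|$ maximal. For each $i$, one of $j=j_i$ and $j=j_i+e_k$ has $|e^{\mathrm{i}j\cdot z}-1|\geq c|z|$, so \eqref{eq:fourier} gives (i). In (ii), the frequency $j_i$ forces $u_i=0$. Then $z=0$, because the columns of $f$ are linearly independent functions with mean zero.

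\subsection{A Planar Kuramoto Model}

Let $d=2$, $\ee=(1,1)$, $\zeta(x)=\sin x_1+\sin x_2$ and, for $\theta\in[0,1)$,
$$
v_\theta(x)=(1-\theta)\begin{pmatrix}\cos x_2+\cos(x_1+x_2)\\ \cos x_1-\cos(x_1+x_2)\end{pmatrix}-\theta\begin{pmatrix}\sin x_1\\ \sin x_2\end{pmatrix}.
$$

\begin{prop}
These models satisfy (A1-2). Every $\alpha\in[0,1)$ is attained in this family, with $\kappa\neq0$ as small as we wish.
\end{prop}

\begin{proof}
Any two of the frequencies $(1,0),(0,1),(1,1)$ form a basis of $\mathbb{Z}^2$, and the corresponding vectors $\operatorname{Re}\hat v_\theta(j)$ form a basis of $\R^2$. Hence at least two of the three satisfy $|e^{\mathrm{i}j\cdot z}-1|\geq c|z|$, and at least two satisfy $|w\cdot\operatorname{Re}\hat v_\theta(j)|\geq c|w|$. One satisfies both, and \eqref{eq:fourier} gives (A2)(i). The part of $\nabla v_\theta(x)u$ with frequency $(1,0)$ is $-u_1(\theta\cos x_1,(1-\theta)\sin x_1)$, which is everywhere parallel to $\ee$ only if $u_1=0$. The same argument applies to $u_2$, and (A2)(ii) follows.

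The field $v_0$ is divergence free. So for $\theta=0$ the law $\mu_*$ is uniform, $A_*=v_0$ and $\det J_t=1$. Hence $\Lambda\geq0$ on $[0,\infty)$, and $\alpha=0$ by Lemma \ref{lem:mlf}.

At $(\theta,\kappa)=(1,0)$ the Jacobian is diagonal. The growth rate $\ell(p)$ of the $p$th moment of an entry is the principal eigenvalue of $\frac12\partial^2-\sin x\,\partial-p\cos x$ on the circle. The function $\ell$ is convex and $\ell(0)=0$. Also $\ell(1)=0$, since for $p=1$ the operator is $\partial(\frac12\partial-\sin x)$. Finally $\ell'(0)<0$, since $-\ell'(0)$ is the mean of $\cos x$ under the density proportional to $e^{2\cos x}$. Thus $\ell<0$ on $(0,1)$.

By Lemma \ref{lem:mlf} and the Markov property, $\Lambda(p)<0$ if and only if $\sup_{x,u}\E|J_tu|^p<1$ for some $t$. Likewise $\Lambda(p)>0$ if and only if $\inf_{x,u}\E|J_tu|^p>1$ for some $t$. Both conditions are open in $A_*\in\mathcal{C}^1$. So $\alpha$ is continuous in $A_*$, and $\alpha\to1$ as $(\theta,\kappa)\to(1,0)$. The constant $\kappa_0$ can be chosen uniformly for $\theta$ in a compact subset of $[0,1)$, and $m_*$ is continuous in $\theta$ by uniqueness. The intermediate value theorem completes the proof.
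\end{proof}

\appendix
\section{Proofs}

\subsection{Structure}

Sections \ref{app:emp} and \ref{app:flow} contain estimates for the clouds and for the reference flow. Section \ref{app:upper} proves Proposition \ref{prop:pf} and the upper bounds. The core of the argument is Section \ref{app:growth}, which shows that a discrepancy below the floor grows with high probability. Section \ref{app:cloud} converts this into a time average, and Section \ref{app:filter} transfers the bound to the filter. We assume (A1-2) throughout, and (A3) wherever the filter appears.

\subsection{Notation}

Write $\Delta=\Delta_l$ and let $\F_t$ be the filtration of $B^1,\dots,B^M$. Constants $c,C>0$ may change from line to line. They do not depend on $l,M,N$ or time. We write $Y=\Os(a)$ if $\|Y\|_k\leq C_ka$ for every $k<\infty$. The semigroup and generator of the reference flow are $Q_t$ and $\mathcal{L}$, and $J_{u,t}$ is its Jacobian from time $u$ to time $t$. For diffusions on $\T$ with additive noise and smooth drift we use the standard facts that, over a fixed positive time, the transition density is bounded above and below and the transition operator is smoothing.

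Put
$$
F_t=m_t-\tm_t,\qquad \dd^i_t=\dd(Z^i_t,\tZ^i_t),\qquad s_t^2=\sum_{i=1}^M(\dd^i_t)^2 .
$$
Since $g$ contains each $\cos x_k$ and $\sin x_k$,
\begin{equation}\label{eq:embed}
|\nabla g(x)-\nabla g(y)|\geq c\,\dd(x,y).
\end{equation}

Let $A^i_t=A(Z^i_t,m_t)$, which is an It\^o process with bounded drift and volatility. Then
$$
dZ^i_t=A^i_t\,dt+dB^i_t+dE^i_t,\qquad E^i_t=\int_0^t(A^i_{\underline u}-A^i_u)du .
$$
With $\overline u=\underline u+\Delta$, integration by parts on each cell of the grid gives
\begin{equation}\label{eq:parts}
E^i_t=-\int_0^t(\overline u-u)\,dA^i_u+(\overline t-t)(A^i_t-A^i_{\underline t}).
\end{equation}
Let $t_0$ be a grid point, and let $H$ be an It\^o process which, with its drift and volatility, is bounded by $1$. The Burkholder-Davis-Gundy inequality and a further integration by parts give, also conditionally on $\F_{t_0}$,
\begin{equation}\label{eq:euler}
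\sup_{t\in[t_0,t_0+1]}\Big\{|E^i_t-E^i_{t_0}|+\Big|\int_{t_0}^tH_u\,dE^i_u\Big|\Big\}=\Os(\Delta).
\end{equation}
The same holds for the coarse analogues $\widetilde A^i,\tE^i$, and for an additional Euler particle that moves in the field $m$ or $\tm$.

On any time interval, $\delta^i$ denotes the continuous lift of $Z^i-\tZ^i$ to $\R^d$ that is shortest at the initial time. It satisfies
\begin{equation}\label{eq:delta}
d\delta^i_t=\big\{A(Z^i_t,\tm_t)-A(Z^i_t-\delta^i_t,\tm_t)+\kappa f(Z^i_t)F_t\big\}dt+d(E^i_t-\tE^i_t).
\end{equation}
The Cauchy-Schwarz inequality, and Gr\"onwall's lemma applied forwards or backwards in time, give
\begin{equation}\label{eq:gron}
|F_t|\leq \frac{Cs_t}{\sqrt M},\qquad s_{t'}\leq e^{C|t'-t|}\Big\{s_t+\Big(\sum_i\operatorname{osc}(E^i-\tE^i)^2\Big)^{1/2}\Big\},
\end{equation}
where the oscillation is taken between $t$ and $t'$.

\subsection{Bounds on the Empirical Measures}\label{app:emp}

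\begin{lem}\label{lem:stab}
There is $\kappa_0>0$ such that, for $|\kappa|\leq\kappa_0$, the law $\mu_*$ exists and is unique, and for $|\varphi|_3\leq1$, $t\geq0$ and $n\in\mathbb{N}_0$:
\begin{enumerate}
\item[(a)] $|\mu_t(\varphi)-\mu_*(\varphi)|\leq Ce^{-ct}$.
\item[(b)] Both $\mu^M_t(\varphi)-\mu_t(\varphi)$ and $\sup_{u\in[n,n+1]}|m_u-\mu_u(g)|$ are $\Os(M^{-1/2}+\Delta)$, and likewise for the coarse cloud.
\item[(c)] $\E\sup_{[n,n+1]}|F|^2\leq C\Delta^2+CM^{-2}\sum_{k=0}^ne^{-c(n-k)}\E s_k^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider the map that sends $m$ to the mean of $g$ under the invariant law for the drift $A(\cdot,m)$. It has a fixed point by Brouwer's theorem, and this gives $\mu_*$.

Let $P_t$ be the semigroup for the drift $v$. Ergodicity and parabolic smoothing give $|\nabla P_t\varphi|_2\leq Ce^{-ct}$ and $|\nabla P_t\varphi|_3\leq Ct^{-1/2}e^{-ct}$. By It\^o's formula and \eqref{eq:euler},
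$$
\mu^M_t(\varphi)=\mu^M_0(P_t\varphi)+\kappa\int_0^t\mu^M_u(\nabla P_{t-u}\varphi\,f)\,\mu^M_u(g)\,du+\frac1M\sum_i\int_0^t\nabla P_{t-u}\varphi(Z^i_u)dB^i_u+\Os(\Delta).
$$
The same identity holds for $\widetilde\mu^M_t$. Without the last two terms it holds for $\mu_t$ and for any invariant law. Subtract two of these identities, and let $R(t)$ be the supremum over $|\varphi|_3\leq1$ of the $\mathbb{L}_k$ norm of the difference. Then
$$
R(t)\leq C|\kappa|\int_0^t(t-u)^{-1/2}e^{-c(t-u)}R(u)du+b(t),
$$
where $C$ does not depend on $k$. For (a), (b) and (c), respectively, we may take
$$
b(t)=Ce^{-ct/2},\qquad b(t)=C_k(M^{-1/2}+\Delta),\qquad b(t)^2=C\Delta^2+\frac C{M^2}\int_0^te^{-c(t-u)}\E s_u^2\,du,
$$
with $k=2$ in the last case. In each case $e^{ct/2}b(t)$ is non-decreasing. Taking the supremum of $R/b$ over bounded intervals gives $R\leq2b$ for small $\kappa_0$. Part (a) implies uniqueness. The bounds on suprema over $[n,n+1]$ follow by inserting these estimates into It\^o's formula for $\mu_u^M(g)$ and $\widetilde\mu_u^M(g)$. In (c) we pass to integer times by \eqref{eq:gron}.
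\end{proof}

Since $|A_*-v|_1\leq C|\kappa|$, we may decrease $\kappa_0$ so that (A2) also holds with $A_*$ in place of $v$. This fixes $\kappa_0$. We also fix $n_0=\lceil C\log M\rceil$ such that the bound in (a) is $\OO(1/M)$ for $t\geq n_0$.

\subsection{Bounds on the Reference Flow}\label{app:flow}

The spectral part of the next lemma is the classical theory of moment Lyapunov exponents \cite{arnold}.

\begin{lem}\label{lem:mlf}
For each $p\geq0$ we have $ce^{t\Lambda(p)}\leq\E|J_tu|^p\leq Ce^{t\Lambda(p)}$, uniformly in $t\geq 0$, $x\in\T$ and $|u|=1$. Moreover $\alpha<1$, $\Lambda<0$ on $(0,\alpha)$, and $\Lambda>0$ on $(\alpha,\infty)$.
\end{lem}

\begin{proof}
Let $U_t=J_tu/|J_tu|$. Its velocity is the projection of $\nabla A_*(\bX_t)U_t$ onto $U_t^\perp$. Consider the Feynman-Kac semigroup
$$
\mathcal{T}^p_t\psi(x,u)=\E\big[|J_tu|^p\psi(\bX_t^x,U_t)\big]\quad\text{on }\mathcal{C}(\T\times\mathbb{S}^{d-1}),
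$$
whose potential is $p\,u\cdot\nabla A_*(x)u$. Letting $z\to0$ in (A2)(i) shows that the convex hull of $\{\nabla A_*(x)u:x\in\T\}$ contains the ball of radius $c$ about $0$. This has two consequences.

First, $w\cdot\nabla A_*(\cdot)u$ is non-constant for $w\neq0$. By analyticity, the $x$-derivatives of positive order of $\nabla A_*(x)u$ span $\R^d$ at every point. So the parabolic H\"ormander condition holds. Hence $\mathcal{T}^p_t$ maps continuous functions to smooth ones for $t>0$, and it is compact.

Second, with positive probability $\bX$ is close in $\mathbb{L}_1(dt)$ to any given piecewise constant path, and ends near any given point. By switching rapidly between values of $x$, we can make $U$ follow approximately any path on the sphere with speed at most $c$. The sphere is connected because $d\geq2$. So for $t_0=\pi/c$ the operator $\mathcal{T}^p_{t_0}$ maps non-zero non-negative functions to strictly positive ones.

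By the Krein-Rutman theorem, the spectral radius $e^{t_0\Lambda(p)}$ of $\mathcal{T}^p_{t_0}$ is an algebraically simple eigenvalue with a strictly positive eigenfunction, and the rest of the spectrum lies in a smaller disc. This gives the two-sided bound. The function $\Lambda$ is analytic by perturbation theory and convex by H\"older's inequality, and $\Lambda(0)=0$. The remaining claims therefore follow once $\Lambda(1)>0$.

The semigroup commutes with $u\mapsto-u$ and its leading eigenfunction is even. So $e^{-t\Lambda(1)}\mathcal{T}^1_t\psi\to0$ uniformly for every odd $\psi$. Take $\psi(x,u)=u_1$. Then $\mathcal{T}^1_t\psi(x,e_1)=\E\,\partial_{x_1}(\bX^x_t)_1$. The average of this quantity over $x_1\in[0,2\pi]$ is $1$, because the lifted flow commutes with translation by $2\pi e_1$. Hence $e^{-t\Lambda(1)}\to0$.
\end{proof}

\begin{lem}\label{lem:two}
(a) If $0<q<\alpha$, there is $T_1\in\mathbb{N}$ with $\E\,\dd(\bX^x_{T_1},\bX^y_{T_1})^q\leq\frac12\dd(x,y)^q$ for all $x,y$.

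(b) Let $\Theta,\Xi$ be measurable maps from $\T$ to a Euclidean space, with $|\Xi(x)-\Xi(y)|\geq\dd(x,y)$ for all $x,y$. Then $\E|\Theta(\bX^x_t)-\Xi(\bX^y_t)|^2\geq c\,\dd(x,y)^2$ for $t\in[\frac12,1]$, where $c$ does not depend on $\Theta,\Xi$.
\end{lem}

\begin{proof}
(a) Choose $T_0\in\mathbb{N}$ with $\sup_{x,u}\E|J_{T_0}u|^q\leq1/4$. The noise is additive, so the second derivatives of the flow at time $T_0$ have a deterministic bound. Hence the claim holds at time $T_0$ when $\dd(x,y)\leq\rho$, for some $\rho>0$. It follows that
$$
V_k=\min\big\{1,\rho^{-q}\dd(\bX^x_{kT_0},\bX^y_{kT_0})^q\big\}
$$
is a supermartingale. Let $z$ be the shortest lift of the difference of the two solutions. By (A2)(i) with $w=-z$, there is a position of the first solution at which $|z|$ decreases at rate at least $c|z|$. By the support property used above, every pair comes within distance $\rho/2$ at some time $kT_0$ with positive probability. Now $\E V_k$ is continuous in $(x,y)$ and non-increasing in $k$, so compactness gives one $k$ with $\sup_{x,y}\E V_k<1$. Together with the bound for $\dd(x,y)\leq\rho$, this gives $\E V_k\leq(1-c)V_0$ for all pairs. Iterating proves (a).

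(b) Fix a small $h>0$ and condition on the path up to time $t-h$. Let $z$ be the shortest lift of $\bX^y_{t-h}-\bX^x_{t-h}$, so that $|z|\geq c\,\dd(x,y)$. Over $[t-h,t]$ the difference changes by
$$
\int_{t-h}^t\{A_*(\bX^x_u+z)-A_*(\bX^x_u)\}du+\OO(h^2|z|).
$$
The integrand is $C|z|$-Lipschitz in $\bX^x_u$. By (A2)(i) there are two balls of a fixed radius on which its first component is at least $c|z|$ and at most $-c|z|$, respectively. Consider the two events that $\bX^x$ stays in one of these balls during $[t-h+h^2,t-h^2]$. Each has probability at least $c(h)>0$, by Girsanov's theorem. By the density bounds this remains true given $\bX^x_t$. For the same value of $\bX^x_t$, the values of $\bX^y_t$ on the two events are at distance at least $ch|z|$. So the conditional variance of $\Xi(\bX^y_t)$ is at least $c|z|^2$.
\end{proof}

\subsection{Upper Bounds and Proof of Proposition \ref{prop:pf}}\label{app:upper}

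\begin{lem}\label{lem:upper}
Let $|\kappa|\leq\kappa_0$, and let $q=0$ or $0<q<\alpha$. For all $l,M\geq1$,
$$
\sup_{n\in\mathbb{N}}\E(\dd^1_n)^2\leq C\big(\Delta^q+M^{-q/(2-q)}\big),\qquad\sup_{t\geq0}\E|F_t|^2\leq C\big(\Delta^2+M^{-2/(2-q)}\big).
$$
\end{lem}

\begin{proof}
For $q=0$ use Lemma \ref{lem:stab}(c). For $q>0$ put $\mathsf{D}=\sup_n\E(\dd_n^1)^q$ and $\mathsf{V}=\sup_n\E\sup_{[n,n+1]}|F|^2$. Lemma \ref{lem:stab}(c) and exchangeability give $\mathsf{V}\leq C(\Delta^2+\mathsf{D}/M)$.

Start the reference flow, driven by $B^1$, from $Z^1_n$ and $\tZ^1_n$. Let $\bar\dd$ be the distance between the two solutions at time $n+T_1$. With suprema taken over $[n,n+T_1]$, equation \eqref{eq:delta} and Gr\"onwall's lemma give
$$
\dd^1_{n+T_1}\leq\bar\dd+\varepsilon_n\dd^1_n+C\sup|F|+\Os(\Delta),\qquad\varepsilon_n=C\sup\big(|m-m_*|+|\tm-m_*|+|E^1-E^1_n|\big).
$$
For $n\geq C$, Lemma \ref{lem:stab} gives $\PP(\varepsilon_n^q>1/4)\leq C(M^{-1}+\Delta^2)$. On a bounded initial interval, $\dd^1_n=\Os(\Delta)$. Since $q<1$, Lemma \ref{lem:two}(a) now yields
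$$
\mathsf{D}\leq\tfrac34\mathsf{D}+C\big\{(\mathsf{D}/M)^{q/2}+\Delta^q+M^{-1}\big\}.
$$
Hence $\mathsf{D}\leq C(\Delta^q+M^{-q/(2-q)})$. The bound on $\mathsf{V}$ follows from Young's inequality $\Delta^q/M\leq\Delta^2+M^{-2/(2-q)}$.
\end{proof}

\begin{lem}\label{lem:filt}
Let $\mathsf{m}_u$ be either $m_u$ or $\mu_u(g)$. Given the clouds, let $\pi_t[\mathsf{m}]$ be the exact filter for the diffusion with drift $A(\cdot,\mathsf{m}_u)$. For $|\varphi|_1\leq1$,
$$
\big\|\pi^{l,M,N}_t(\varphi)-\pi_t[\mathsf{m}](\varphi)\big\|_2\leq C\Big(N^{-1/2}+\Delta+\sup_u\|m_u-\mathsf{m}_u\|_2\Big).
$$
The coarse filter satisfies the same bound with $\|\tm_u-\mathsf{m}_u\|_2$ on the right.
\end{lem}

\begin{proof}
We follow the telescoping argument of \cite{dmg}. Let $K_k$ be the kernel of this diffusion over $[k-1,k]$ and let $G_k=G(\cdot,y_k)$. Define $U_t\varphi=G_t\varphi$ and $U_k\varphi=G_kK_{k+1}U_{k+1}\varphi$. The densities of the $K_k$ lie in $[c,C]$. Hence $\sup U_k1\leq C\inf U_k1$, and Doeblin's argument gives $\operatorname{osc}(U_k\varphi/U_k1)\leq Ce^{-c(t-k)}$. Also $|K_k\psi|_1\leq C|\psi|_0$. So for every $a$ in the range of $U_k\varphi/U_k1$,
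\begin{equation}\label{eq:forget}
|U_k(\varphi-a)|_1\leq Ce^{-c(t-k)}\inf U_k1 .
\end{equation}
Let $\nu_k$ be the unweighted empirical measure of the sample at time $k$. Put $\hat\nu_k=\pi^{l,M,N}_{k-1}K_k$, $a_k=\hat\nu_k(U_k\varphi)/\hat\nu_k(U_k1)$ and $a_{t+1}=\pi_t^{l,M,N}(\varphi)$. Then $a_1=\pi_t[\mathsf{m}](\varphi)$ and
$$
a_{k+1}-a_k=\frac{(\nu_k-\hat\nu_k)(U_k(\varphi-a_k))}{\nu_k(U_k1)}.
$$
Suppose that $\psi$ is determined by the clouds and the filters up to time $k-1$, with $|\psi|_1\leq1$. Then $(\nu_k-\hat\nu_k)(\psi)$ is a sampling error of order $N^{-1/2}$ plus $\pi_{k-1}^{l,M,N}(P^l_k-K_k)\psi$. By \eqref{eq:euler} and Gr\"onwall's lemma, the latter has $\mathbb{L}_2$ norm at most $C(\Delta+\sup_u\|m_u-\mathsf{m}_u\|_2)$. Sum over $k$, using \eqref{eq:forget}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:pf}}]
Part (i) is contained in Lemmata \ref{lem:stab} and \ref{lem:mlf}. Part (ii) follows from Lemma \ref{lem:filt} with $\mathsf{m}_u=\mu_u(g)$ and Lemma \ref{lem:stab}(b).
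\end{proof}

\subsection{Growth of Small Discrepancies}\label{app:growth}

From now on $\kappa\neq0$. The drift of $F$ can be $\sqrt M$ times larger than its volatility. The next lemma shows that the drift is locally close to a polynomial, which prevents it from cancelling the noise.

\begin{lem}\label{lem:taylor}
Fix $\eta>0$. Let $h\leq M^{-\eta}$ and $t_0\in2\Delta\mathbb{N}_0$. There is an $\F_{t_0}$-measurable polynomial $\mathsf{p}$, of degree bounded in terms of $\eta$, such that
$$
F_{t_0+u}=\mathsf{p}(u)+\frac1M\sum_j\big\{\nabla g(Z^j_{t_0})-\nabla g(\tZ^j_{t_0})\big\}(B^j_{t_0+u}-B^j_{t_0})+R_u,
$$
where $\sup_{u\leq h}|R_u|=\Os(hs_{t_0}/M+\Delta)$ conditionally on $\F_{t_0}$.
\end{lem}

\begin{proof}
Shift time so that $t_0=0$. Let $\mathbf{z}_u,\tilde{\mathbf{z}}_u\in\R^{dM}$ solve the undiscretized $M$-particle SDE, driven by $\mathbf{B}=(B^j)$ and started from lifts of the two clouds at distance $s_0$. By \eqref{eq:euler} and Gr\"onwall's lemma, using these in place of the clouds changes $F$ by $\Os(\Delta)$, uniformly on $[0,1]$. Also $\mathbf{z}_u-\tilde{\mathbf{z}}_u$ stays within $Cus_0$ of its initial value.

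Let $\mathcal{P}$ be the class of polynomials in $1/M$ and in finitely many averages $M^{-1}\sum_j\psi(z^j)$, with $\psi$ smooth and periodic. The generator $\mathcal{L}_M$ of the particle system maps $\mathcal{P}$ to itself. Each $P\in\mathcal{P}$ has $|\nabla P|\leq C/\sqrt M$, and its Hessian has operator norm at most $C/M$. Writing $[P]_u=P(\mathbf{z}_u)-P(\tilde{\mathbf{z}}_u)$, we obtain
$$
d[P]_u=[\mathcal{L}_MP]_u\,du+[\nabla P]_u\,d\mathbf{B}_u,\qquad|[P]_u|\leq Cs_0/\sqrt M,\qquad|[\nabla P]_u|\leq Cs_0/M .
$$
Start from $P=M^{-1}\sum_jg(z^j)$ and apply this identity $k$ times, where $(k-1)\eta\geq1/2$. This writes $[P]_u$ as the sum of a Taylor polynomial, the martingale $\int_0^u[\nabla P]\,d\mathbf{B}$, time integrals of further martingales, and a remainder. The time integrals are $\Os(h^{3/2}s_0/M)$. The remainder is at most $Ch^ks_0/\sqrt M\leq Chs_0/M$.

Finally, the $j$th block of $[\nabla P]_u-[\nabla P]_0$ is at most
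$$
CM^{-1}\big\{|z^j_0-\tilde z^j_0|\,|z^j_u-z^j_0|+|(z^j_u-\tilde z^j_u)-(z^j_0-\tilde z^j_0)|\big\}.
$$
So $[\nabla P]_u-[\nabla P]_0=\Os(\sqrt u\,s_0/M)$, and freezing the integrand costs $\Os(hs_0/M)$.
\end{proof}

Next we study the linearization of \eqref{eq:delta} with a deterministic forcing. The idea is that later forcing cannot undo variability that is not a function of the current position. Let $\chi$ be the indicator of $\bigcup_k[2k\Delta,(2k+1)\Delta)$.

\begin{lem}\label{lem:seed}
Let $\bX=\bX^x$, $|y|\leq1$ and $\varepsilon\in[0,1]$. Let $H:[0,\infty)\to\R^{d'}$ be deterministic and measurable with $|H|\leq1$. Let
\begin{equation}\label{eq:Y}
dY_t=\{\nabla A_*(\bX_t)Y_t+\kappa f(\bX_t)H_t\}dt+\varepsilon\chi_t\,dA_*(\bX_t),\qquad Y_0=y .
\end{equation}
Put $\omega=\max\{\varepsilon,\sup_I|\int_IH|\}$, where the supremum is over intervals $I\subset[1,2]$. Then
$$
\|Y_{t'}\|_2\geq c\,e^{\Lambda(2)t'/2}(c\,\omega^6-\Delta)\qquad\text{for }t'\geq2,
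$$
with $c$ independent of $x,y,\varepsilon,H$.
\end{lem}

\begin{proof}
Let $w=\sup_{t\in[1,2]}\|Y_t-\E[Y_t|\bX_t]\|_2$. For $t\in[1,2]$ we have $Y_{t'}=J_{t,t'}Y_t+R$, where $(J_{t,t'},R)$ is independent of $Y_t$ given $\bX_t$. So $\|Y_{t'}\|_2\geq\|J_{t,t'}(Y_t-\E[Y_t|\bX_t])\|_2$, and Lemma \ref{lem:mlf} gives $\|Y_{t'}\|_2\geq ce^{\Lambda(2)t'/2}w$. Put $\sigma=(w+\Delta)^{1/2}$. It remains to prove that $\omega\leq C\sigma^{1/3}$, and we may assume that $\sigma$ is small.

\emph{Step 1: $\varepsilon\leq C\sigma$.} Choose $h\in2\Delta\mathbb{N}\cap[\sigma^2,3\sigma^2]$. Then
$$
Y_{1+h}=Y_1+\varepsilon\nabla A_*(\bX_1)\int_1^{1+h}\chi_u\,d\bX_u+\Os(h).
$$
Given the past at time $1$, the law of $(\bX_{1+u}-\bX_1)_{u\leq h}$ is within $C\sqrt h$ of Wiener measure in total variation, by Girsanov's theorem and Pinsker's inequality. Under Wiener measure, $\int_1^{1+h}(\chi_u-\frac12)d\bX_u$ is Gaussian with covariance $\frac h4I_d$ and is independent of $\bX_{1+h}$. So, with conditional probability at least $1/2$, the sum of the first two terms on the right differs from any given function of $\bX_{1+h}$ by at least $c\varepsilon\sqrt h\,|\nabla A_*(\bX_1)|$. Since $\E|\nabla A_*(\bX_1)|^2\geq c$, we get $w\geq c\varepsilon\sqrt h-Ch$, as required.

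\emph{Step 2: $\|Y_t-\E Y_t\|_2\leq C\sigma$ for $t\in[1,2]$.} For smooth $\psi$,
$$
\psi(\bX_t)=\E\psi(\bX_t)+\int_0^t\nabla Q_{t-u}\psi(\bX_u)dW_u .
$$
For $u<u'\leq t$, the integrand at time $u$ is the conditional expectation of $\nabla Q_{t-u'}\psi(\bX_{u'})J_{u,u'}$ given the past at time $u$. So its second moment at $u$ is at most $C$ times that at $u'$. Hence
$$
\Var[\psi(\bX_t)]\leq Ch^{-1}\big\|\psi(\bX_t)-\E[\psi(\bX_t)\,|\,W_u,\,u\leq t-h]\big\|_2^2 ,
$$
and this extends to square integrable $\psi$. Take $\psi(\bX_t)=\E[Y_t|\bX_t]$ and $h=\sigma^2$. The norm on the right is at most $\|\psi(\bX_t)-Y_{t-h}\|_2\leq w+C(h+\varepsilon\sqrt h)\leq C\sigma^2$. This proves the claim.

\emph{Step 3.} For $[t,t+h]\subset[1,2]$,
$$
Y_{t+h}-Y_t=h\nabla A_*(\bX_t)Y_t+\kappa f(\bX_t)\int_t^{t+h}H+\Os(h^{3/2}+\varepsilon).
$$
By Steps 1 and 2, the standard deviation of $h\nabla A_*(\bX_t)\E Y_t+\kappa f(\bX_t)\int_t^{t+h}H$ is at most $C(h^{3/2}+\sigma)$. The density of $\bX_t$ is bounded below, so (A2)(ii) gives $|\int_t^{t+h}H|\leq C(h^{3/2}+\sigma)$. Cutting $I$ into at most $2\sigma^{-2/3}$ pieces of length at most $\sigma^{2/3}$ gives $|\int_IH|\leq C\sigma^{1/3}$.
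\end{proof}

We measure the discrepancy between the clouds by
$$
S_n=\max\{\Delta,s_n/M\},\qquad\Phi_n=\max\Big\{S_n,\sup_{[n,n+1]}|F|\Big\}.
$$

\begin{lem}\label{lem:growth}
Fix $b>\beta/2$. There are $\eta>0$, $C<\infty$ and integers $\tau=\tau(M)\in[\log M,C\log M]$ such that the following holds. If $M\geq C$, $\Delta\leq M^{-b}$, $n\geq n_0$, and $r\in[\Delta,M^{-b}]$ is $\F_n$-measurable, then the event
$$
\mathcal{E}=\Big\{\Phi_{n+1}\geq r,\ \max_{n\leq k\leq n+\tau}\Phi_k\leq M^\eta r\Big\}
$$
has probability at most $CM^{-\eta}$.
\end{lem}

\begin{proof}
Choose $p\in(\alpha,1)$ with $b(2-p)>1$. By Lemma \ref{lem:mlf} there is $T_2\in\mathbb{N}$ with $\inf_{x,u}\E|J_{T_2}u|^p\geq4$. Set
$$
\rho=M^{2\eta}r,\qquad\tau_1=\lceil122\,\eta\log(M)/\Lambda(2)\rceil,\qquad\tau=\tau_1+T_2\lceil\log_2(8M)\rceil .
$$
The letter $K$ denotes constants that do not depend on $\eta$. We take $\eta$ small and then $M$ large, and we call an event \emph{negligible} if its probability is $\OO(M^{-\eta})$. Note that $\Delta\leq r\leq M^{-1/2}$. Relabel time $n$ as time $0$, and reset $E^i$ and $\tE^i$ to vanish there. By Lemma \ref{lem:stab} and \eqref{eq:euler}, outside a negligible event,
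\begin{equation}\label{eq:good}
|m_t-m_*|+|\tm_t-m_*|\leq M^{-1/3},\qquad|E^i_t|+|\tE^i_t|\leq M^\eta\Delta\qquad\text{for all $i$ and }t\leq\tau .
\end{equation}
We derive a contradiction on $\mathcal{E}$, outside further negligible events.

\emph{Step 1: the forcing does not cancel.} We claim that
\begin{equation}\label{eq:omega}
\max\Big\{\Delta,\sup_{I\subset[1,2]}\Big|\int_IF\Big|\Big\}\geq M^{-8\eta}r .
\end{equation}
Assume that $\Delta<M^{-8\eta}r$. Let $h$ be the power of $2$ in $(\frac12M^{-4\eta},M^{-4\eta}]$. It is a multiple of $2\Delta$, and $\Delta\leq hr$. Since $\Phi_1\geq r$, there are two cases.

Suppose that $s_1\geq Mr$. By Lemma \ref{lem:taylor} and \eqref{eq:embed}, given $\F_1$, the integral $\int_1^{1+h}F$ is a Gaussian vector with variance at least $ch^3s_1^2/M^2$, plus $\Os(h^2s_1/M)$. Its norm is therefore below $h^{7/4}s_1/M$ with probability at most $Ch^{1/4}$. This gives \eqref{eq:omega}.

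Suppose instead that $\sup_{[1,2]}|F|\geq r$. Cut $[1,2]$ into intervals of length $h$. The event $\{s_1\leq M^{1+\eta}r\}$ belongs to $\F_1$ and contains $\mathcal{E}$. On it, Lemma \ref{lem:taylor} and \eqref{eq:gron} show that on each interval $F$ differs from a polynomial of bounded degree by $\Os(h^{1/2}M^\eta r)$, given $\F_1$. Outside a negligible event all these differences are at most $r/8$. One of the polynomials then has supremum at least $7r/8$. By Markov's inequality for polynomials, its component in some fixed direction exceeds $r/2$ on an interval $I$ of length $ch$. So $|\int_IF|\geq chr$, which again gives \eqref{eq:omega}.

\emph{Step 2: many pairs rise above the size of the forcing.} We claim that there is an $\F_0$-measurable time $t_0\in\{0,\tau_1\}$ with
\begin{equation}\label{eq:many}
\#\{i:\dd^i_{t_0}\geq\rho\}\geq M^{1-K\eta}.
\end{equation}
Let $\mathcal{I}=\{i:\dd^i_0\leq\rho\}$. If $\#\mathcal{I}<M/2$, take $t_0=0$. Otherwise take $t_0=\tau_1$. For $i\in\mathcal{I}$, let $\bX^i$ be the reference flow started from $Z^i_0$ and driven by $B^i$. Let $Y^i[H]$ solve \eqref{eq:Y} along $\bX^i$, with $y=\delta^i_0/\rho$ and $\varepsilon=\Delta/\rho$.

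The actual forcing depends on all the particles, so we need a law of large numbers that is uniform in $H$. We have $Y^i_{\tau_1}[H]=\mathsf{S}_i(1,H)$ for a random linear map $\mathsf{S}_i$ from $\R\oplus\mathbb{L}_2([0,\tau_1];\R^{d'})$ to $\R^d$. Given $\F_0$ these maps are independent, and their Hilbert-Schmidt norms are $\Os(M^{K\eta})$. Hence
$$
\E\Big[\Big|\frac1{\#\mathcal{I}}\sum_{i\in\mathcal{I}}\big(\mathsf{S}_i^*\mathsf{S}_i-\E[\mathsf{S}_i^*\mathsf{S}_i|\F_0]\big)\Big|^2\,\Big|\,\F_0\Big]\leq CM^{K\eta-1}.
$$
By Lemma \ref{lem:seed} and the choice of $\tau_1$, the quadratic form of $\E[\mathsf{S}_i^*\mathsf{S}_i|\F_0]$ at $(1,H)$ is at least $16$ for every $H$ with $|H|\leq1$ and $\omega\geq M^{-10\eta}$. So, outside a negligible event, the average of $|Y^i_{\tau_1}[H]|^2$ over $\mathcal{I}$ is at least $15$, and each term is at most $M^{K\eta}$, simultaneously for all such $H$. On $\mathcal{E}$ we may take $H=F/\rho$, by \eqref{eq:omega}. Thus at least $M^{1-K\eta}$ indices have $|Y^i_{\tau_1}[F/\rho]|\geq3$.

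We now compare $\delta^i$ with $\rho Y^i[F/\rho]$ on $[0,\tau_1]$. For $i\in\mathcal{I}$, Lemma \ref{lem:stab} and Gr\"onwall's lemma show that $Z^i$ and $\tZ^i$ stay within $\Os(M^{K\eta-1/2})$ of $\bX^i$. The volatilities of $m$ and $\tm$ are $\OO(M^{-1/2})$. Their drifts are $\Os(M^{-1/2}+\Delta^{1/2})$, by Lemma \ref{lem:stab} and $\mu_*(\mathcal{L}g)=0$. So the drift and volatility of both $A^i$ and $\widetilde A^i$ are within $\Os(M^{K\eta-1/4})$ of those of $A_*(\bX^i)$.

In the coarse version of \eqref{eq:parts} the weight $\overline u-u$ is replaced by $\overline u-u+\Delta\chi_u$. The boundary terms in both versions are $\Os(\tau_1\Delta^{4/3})$, uniformly on $[0,\tau_1]$. Subtracting the two versions gives
$$
\sup_{t\leq\tau_1}\Big|E^i_t-\tE^i_t-\Delta\int_0^t\chi_u\,dA_*(\bX^i_u)\Big|=\Os(\Delta M^{K\eta-1/6}).
$$
On $\mathcal{E}$, equations \eqref{eq:delta} and \eqref{eq:good} give $|\delta^i_t|\leq M^{K\eta}\rho<\pi$. Now subtract $\rho$ times \eqref{eq:Y} from \eqref{eq:delta} and apply Gr\"onwall's lemma. Outside a negligible event,
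$$
\big|\delta^i_{\tau_1}-\rho Y^i_{\tau_1}[F/\rho]\big|\leq M^{K\eta-1/6}\rho\leq\rho\qquad\text{for all }i\in\mathcal{I}.
$$
This proves \eqref{eq:many}.

\emph{Step 3: enough of these pairs are strongly amplified.} Let $t_j=t_0+jT_2$. Let $J^{i,j}$ be the Jacobian over $[t_j,t_{j+1}]$ of the reference flow started from $Z^i_{t_j}$ and driven by $B^i$. Let $u^{i,j}$ be the direction of the shortest lift of $Z^i_{t_j}-\tZ^i_{t_j}$, or $e_1$ if this lift vanishes. There is $c_0>0$ such that, on $\mathcal{E}$ and under \eqref{eq:good}, for $t_{j+1}\leq\tau$,
\begin{equation}\label{eq:block}
4^{-1/p}\rho\leq\dd^i_{t_j}\leq c_0\quad\Longrightarrow\quad\dd^i_{t_{j+1}}\geq\tfrac12|J^{i,j}u^{i,j}|\,\dd^i_{t_j}.
\end{equation}
Indeed, $|F|$, $|E^i|$ and $|\tE^i|$ are at most $M^{-\eta}\rho$. So \eqref{eq:delta} gives $|\delta^i_{t_{j+1}}-J^{i,j}\delta^i_{t_j}|\leq C(c_0+M^{-\eta})|\delta^i_{t_j}|$ and $|\delta^i_{t_{j+1}}|<\pi$, while $|J^{i,j}u^{i,j}|\geq e^{-CT_2}$.

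Put
$$
\xi^{i,j}=\frac{|J^{i,j}u^{i,j}|^p}{\E[|J^{i,j}u^{i,j}|^p\,|\,\F_{t_j}]}.
$$
Given $\F_{t_j}$ these variables are independent in $i$, have mean one and are bounded by $C$. By the choice of $T_2$, the conclusion of \eqref{eq:block} implies $(\dd^i_{t_{j+1}})^p\geq2\xi^{i,j}(\dd^i_{t_j})^p$. Define
$$
R=\min\{c_0,2M^{1+\eta}r\},\qquad U=(R/\rho)^p\in(1,(2M)^p],\qquad j_*=\lceil\log_2(4U)\rceil .
$$
Then $t_{j_*}\leq\tau$. Let $k$ be the number of indices counted in \eqref{eq:many}. For each of them let $V^i_j$ be the product $\prod_{j'<j}\xi^{i,j'}$, stopped when it first leaves $(1/4,U)$. These are orthogonal positive martingales, started at $1$ and bounded by $CU$. Given $\F_{t_0}$, the sum $\sum_iV^i_{j_*}$ has mean $k$ and variance at most $CUk$. When \eqref{eq:many} holds, $U/k\leq CM^{p-1+K\eta}$. Since $p<1$, the sum is at least $k/2$ outside a negligible event. Hence at least $ck/U$ indices have $V^i_{j_*}>1/4$.

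Each such index has $\dd^i_{t_j}\geq R$ for some $j\leq j_*$. Otherwise \eqref{eq:block} and induction would give $(\dd^i_{t_j})^p\geq2^jV^i_j\rho^p$ until $V^i$ is stopped or $j=j_*$. At that moment $2^jV^i_j\geq U$, a contradiction. By the pigeonhole principle there is $j\leq j_*$ with
$$
s_{t_j}^2\geq R^2\max\Big\{1,\frac{ck}{U\log M}\Big\}.
$$
If $R=2M^{1+\eta}r$, this gives $s_{t_j}/M>M^\eta r$. If $R=c_0$, it gives
$$
\frac{s_{t_j}^2}{M^2}\geq\frac{cM^{-1-K\eta}r^p}{\log M}>M^{2\eta}r^2,
$$
because $r^{2-p}\leq M^{-b(2-p)}$, $b(2-p)>1$ and $\eta$ is small. In both cases $\Phi_{t_j}>M^\eta r$, which is impossible on $\mathcal{E}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cloud}}\label{app:cloud}

The upper bound follows from Lemma \ref{lem:upper}, with $q$ close to $\alpha$, or with $q=0$ if $\alpha=0$. For the lower bound we may assume that $\beta+\gamma<2$. Put $2b=\beta+\gamma/2$. The hypothesis on $\Delta$ gives $\Delta\leq M^{-b}$ and $\log M\leq Cl$. We prove that for $T\geq Cl$
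\begin{equation}\label{eq:avg}
\frac1T\sum_{n=n_0}^{T-1}\frac{\E s_n^2}{M^2}\geq\frac{cM^{-2b}}{\log M}.
\end{equation}
Since $\E s_n^2=M\,\E(\dd^1_n)^2$, this implies the theorem.

Let $\eta,\tau$ be as in Lemma \ref{lem:growth} and put $\lambda=M^\eta/2$. Choose $n_1=n_0+\lceil C\log M\rceil$ such that, for $n\geq n_1$, the terms with $k<n_0$ in Lemma \ref{lem:stab}(c) contribute at most $M^{-2}$. Starting at $n_1+1$, divide the integers into consecutive blocks $\mathsf{B}_0,\mathsf{B}_1,\dots$ of length $\tau$. Let $\mathsf{B}_{k_*}$ be the last block that ends before $T$. For $T\geq Cl$ we have $k_*\tau\geq T/2$.

Let $\Delta\mathcal{R}_k$ be the maximum over $i$ of the oscillation of $E^i-\tE^i$ on $[\min\mathsf{B}_k-1,\max\mathsf{B}_{k+1}+1]$. By \eqref{eq:euler}, $\|\mathcal{R}_k\|_2\leq M$ for large $M$. By \eqref{eq:gron},
\begin{equation}\label{eq:compare}
S_{n'}\leq\Phi_{n'}\leq M^C(1+\mathcal{R}_k)S_n\qquad\text{for }\min\mathsf{B}_k-1\leq n,n'\leq\max\mathsf{B}_{k+1}.
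\end{equation}

Call $n$ \emph{regular} if $\Phi_{n-1}\leq\lambda\Phi_n$. Let $\Psi_k$ be the maximum of $\Phi_n$ over the regular $n\in\mathsf{B}_k$, or over all of $\mathsf{B}_k$ if none is regular. If $\mathcal{R}_k\leq M^2$, then $\mathsf{B}_k$ contains a regular index. Otherwise $\Phi$ would fall by a factor $\lambda^\tau$ across the block, contrary to \eqref{eq:compare}.

Call $n$ \emph{stalled} if $\Phi_n\leq M^{-b}$ and $\Phi_{n'}\leq\lambda\Phi_n$ for $n-1\leq n'\leq n+\tau$. Suppose that $\mathcal{R}_k\leq M^2$ and $n\in\mathsf{B}_k$. By \eqref{eq:compare}, $\Phi_n\in[r,2r)$ for one of $\OO(\log M)$ values $r=2^j\Delta$, $j\geq0$, from a list determined by $\F_{n-1}$. Apply Lemma \ref{lem:growth} at time $n-1$ to each of these values that is at most $M^{-b}$. It follows that, with probability at least $1-CM^{-\eta}(\log M)^2$, the block $\mathsf{B}_k$ has a regular index and no stalled index.

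Suppose that this happens and that $\Psi_k\leq M^{-b}$. Let $n$ be a regular index that attains $\Psi_k$. It is not stalled, so there is a first $n'\in(n,n+\tau]$ with $\Phi_{n'}>\lambda\Phi_n$. This $n'$ is regular. It cannot lie in $\mathsf{B}_k$, so it lies in $\mathsf{B}_{k+1}$, and $\Psi_{k+1}\geq\lambda\Psi_k$. Therefore
\begin{equation}\label{eq:qk}
q_k:=\PP(\Psi_{k+1}<\lambda\Psi_k)\leq\PP(\Psi_k>M^{-b})+CM^{-\eta}(\log M)^2 .
\end{equation}

By \eqref{eq:compare}, $\|\log(\Psi_{k+1}/\Psi_k)\|_2\leq C\log M$. The Cauchy-Schwarz inequality then gives
$$
\E\log(\Psi_{k+1}/\Psi_k)\geq\big\{(1-q_k)\eta/2-C\sqrt{q_k}\big\}\log M .
$$
Since $\Delta\leq\Psi_k\leq C$, the sum of the left side over $k<k_*$ is at most $Cl$. By Jensen's inequality, the average $\bar q$ of these $q_k$ satisfies $(1-\bar q)\eta/2-C\sqrt{\bar q}\leq Cl/T$. So $\bar q\geq c$ once $T/l$ is large enough. By \eqref{eq:qk} and Lemma \ref{lem:stab}(c),
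$$
\frac{cTM^{-2b}}{\log M}\leq\sum_{n=n_1}^{T-1}\E\Phi_n^2\leq C\sum_{n=n_0}^{T-1}\frac{\E s_n^2}{M^2}+CT(\Delta^2+M^{-2}).
$$
The last term is at most $CTM^{-2b-\gamma/2}$, and \eqref{eq:avg} follows. \qed

\subsection{Proof of Theorem \ref{thm:filter}}\label{app:filter}

\begin{lem}\label{lem:transfer}
There is a vector-valued trigonometric polynomial $\varphi$ such that, for $N\geq C$, $\Delta\leq M^{-1/2}$ and $n\geq n_0$,
$$
\Var\big[D_{n+1}^{l,M,N}(\varphi)\big]\geq cM^{-2}\,\E s_n^2-C(\Delta^2+M^{-2}).
$$
\end{lem}

\begin{proof}
Relabel time $n$ as time $0$ and write $G$ for the likelihood at time $1$. Let $\mathcal{H}$ be the $\sigma$-algebra generated by the clouds and both filters up to time $0$.

\emph{Step 1: linear response of the filter.} Let $\mathsf{R}(x^1,\dots,x^N)=\sum_iG(x^i)\varphi(x^i)/\sum_iG(x^i)$. By (A3), $|\nabla_i\mathsf{R}|\leq C/N$ and $|\nabla_i\nabla_j\mathsf{R}|\leq C(N^{-2}+N^{-1}\mathbf{1}_{i=j})$. Let $\E'$ denote expectation over $N$ independent reference diffusions $\bX^i$ whose initial law is the fine filter at time $0$. The Euler particle in the field $m$, with the same starting point and noise as $\bX^i$, ends at
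$$
\bX^i_1+\kappa\int_0^1J^i_{u,1}f(\bX^i_u)(m_u-m_*)du+\OO\Big(\sup_{[0,1]}|m-m_*|^2\Big)+\Os(\Delta).
$$
By Lemma \ref{lem:stab}, the conditional mean of the fine estimate at time $1$, given $\mathcal{H}$ and the clouds, is therefore
\begin{equation}\label{eq:resp}
\E'\mathsf{R}(\bX_1)+\int_0^1\Gamma_u(m_u-m_*)du+\Os(\Delta+M^{-1}),\qquad\Gamma_u=\kappa\sum_i\E'\big[\nabla_i\mathsf{R}(\bX_1)J^i_{u,1}f(\bX^i_u)\big].
\end{equation}
The matrices $\Gamma_u$ are $\mathcal{H}$-measurable and bounded, and $|\Gamma_u-\Gamma_1|\leq C\sqrt{1-u}$. The coarse filter has the same expansion, with $\tm$ and matrices $\widetilde\Gamma_u$.

\emph{Step 2: choice of $\varphi$.} Let $\varrho$ be the density of $\bX^1_1$, and put $\bar\varphi=\int\varrho G\varphi/\int\varrho G$. The law of large numbers and an integration by parts give, for $|z|=1$,
\begin{equation}\label{eq:gamma}
\Gamma_1z=-\kappa\,\frac{\int\operatorname{div}(\varrho fz)\,G\,(\varphi-\bar\varphi)}{\int\varrho G}+\OO(N^{-1/2}).
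\end{equation}
Let $\varrho,G$ be any positive $\mathcal{C}^1$ functions, and suppose that the numerator vanishes for every trigonometric polynomial $\varphi$. Then $\operatorname{div}(\varrho fz)$ is a constant multiple of $\varrho$, and integration shows that the constant is zero. Now $fz=\vartheta\,\ee$, where $\vartheta$ is a non-zero trigonometric polynomial whose frequencies are among those of $\zeta$. So $\varrho\vartheta$ is constant on lines parallel to $\ee$. On one such line $\vartheta$ has constant sign and is bounded away from zero. But by (A1) it has mean zero along every such line, a contradiction.

The possible triples $(\varrho,G,z)$ lie in a compact subset of $\mathcal{C}^1\times\mathcal{C}^1\times\mathbb{S}^{d'-1}$ on which $\varrho$ and $G$ are positive. So there are finitely many trigonometric polynomials such that, for each triple, one of them gives a numerator of modulus at least $c$. Take these as the components of $\varphi$. For $N\geq C$, equation \eqref{eq:gamma} and its coarse analogue give
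\begin{equation}\label{eq:inj}
\min\{|\Gamma_1z|,|\widetilde\Gamma_1z|\}\geq c|z|\qquad\text{for all }z\in\R^{d'}.
\end{equation}

\emph{Step 3: martingale representation.} Define $\psi_u$, $u\in[0,1]$, by the linear Volterra equation
$$
\psi_u=\int_u^1\{\Gamma_t+\kappa\mu_*(\nabla\psi_tf)\}\,Q_{t-u}g\,dt .
$$
It is $\mathcal{H}$-measurable and bounded in every $\mathcal{C}^k$. It satisfies $\psi_1=0$ and
$$
\partial_u\psi_u+\mathcal{L}\psi_u+\{\Gamma_u+\kappa\mu_*(\nabla\psi_uf)\}g=0 .
$$
It\^o's formula for $(\mu^M_u-\mu_*)(\psi_u)$ and \eqref{eq:euler} give
\begin{align*}
\int_0^1\Gamma_u(m_u-m_*)du={}&(\mu^M_0-\mu_*)(\psi_0)+\frac1M\sum_j\int_0^1\nabla\psi_u(Z^j_u)dB^j_u\\
&+\kappa\int_0^1(\mu^M_u-\mu_*)(\nabla\psi_uf)\,(m_u-m_*)du+\Os(\Delta).
\end{align*}
The function $\nabla\psi_uf$ is an integral of deterministic smooth functions with bounded random coefficients. So the last integral is $\Os(M^{-1})$ by Lemma \ref{lem:stab}. Define $\widetilde\psi$ from $\widetilde\Gamma$ in the same way. By \eqref{eq:resp}, the conditional mean of the increment, given $\mathcal{H}$ and the clouds, is the sum of an $\mathcal{H}$-measurable term, an error $\Os(\Delta+M^{-1})$, and
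$$
\mathcal{M}=\frac1M\sum_j\int_0^1\big\{\nabla\psi_u(Z^j_u)-\nabla\widetilde\psi_u(\tZ^j_u)\big\}dB^j_u .
$$
Since $\E[\mathcal{M}|\mathcal{H}]=0$, the variance of the increment is at least $\frac12\E|\mathcal{M}|^2-C(\Delta^2+M^{-2})$.

\emph{Step 4: the two responses cannot cancel.} We have $\widetilde\psi_u=(1-u)\widetilde\Gamma_1g+\OO((1-u)^{3/2})$ in $\mathcal{C}^2$. By \eqref{eq:embed} and \eqref{eq:inj}, there is a fixed $h\in(0,1/4)$ such that
$$
|\nabla\widetilde\psi_u(x)-\nabla\widetilde\psi_u(y)|\geq c\,\dd(x,y)\qquad\text{for }u\in[1-2h,1-h].
$$
The particles $Z^j_u$ and $\tZ^j_u$ are within $\Os(M^{-1/2})$ of the reference flow driven by $B^j$ and started from $Z^j_0$ and $\tZ^j_0$, respectively. Apply Lemma \ref{lem:two}(b) conditionally on $\mathcal{H}$. For $u$ in this interval it gives
$$
\E\big|\nabla\psi_u(Z^j_u)-\nabla\widetilde\psi_u(\tZ^j_u)\big|^2\geq c\,\E(\dd^j_0)^2-C/M .
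$$
By the It\^o isometry, $\E|\mathcal{M}|^2\geq cM^{-2}\E s_0^2-CM^{-2}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:filter}}]
Apply Lemma \ref{lem:filt} to both filters with $\mathsf{m}=m$. This gives
$$
\|D_t^{l,M,N}(\varphi)\|_2\leq C\Big(N^{-1/2}+\Delta+\sup_u\|F_u\|_2\Big),
$$
and Lemma \ref{lem:upper} yields the upper bound. For the lower bound we may assume that $\beta+\gamma<2$. We may also assume that $\Delta^2\leq M^{-\beta-\gamma}$, as otherwise there is nothing to prove. Lemma \ref{lem:transfer} and \eqref{eq:avg} then give
$$
\frac1T\sum_{t=1}^T\Var\big[D_t^{l,M,N}(\varphi)\big]\geq\frac{cM^{-\beta-\gamma/2}}{\log M}-CM^{-\beta-\gamma}\geq M^{-\beta-\gamma}
$$
for all large $M$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{arnold} Arnold, L. (1984). A formula connecting sample and moment stability of linear stochastic systems. \emph{SIAM J. Appl. Math.}, \textbf{44}, 793--802.

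\bibitem{aj} Awadelkarim, E. \& Jasra, A. (2024). Multilevel particle filters for partially observed McKean-Vlasov stochastic differential equations. arXiv:2404.15606.

\bibitem{bax} Baxendale, P. H. \& Stroock, D. W. (1988). Large deviations and stochastic flows of diffeomorphisms. \emph{Probab. Theory Related Fields}, \textbf{80}, 169--215.

\bibitem{bdj} Beh, J., Del Moral, P. \& Jasra, A. (2026). Multilevel filtering on manifolds with light Schr\"odinger bridges. arXiv:2611.22443.

\bibitem{bs} Bouillon, A. \& Samaey, G. (2026). Convergence of a single-ensemble multilevel scheme for McKean-Vlasov SDEs. arXiv:2609.10000.

\bibitem{daido} Daido, H. (1984). Coupling sensitivity of chaos. \emph{Prog. Theor. Phys.}, \textbf{72}, 853.

\bibitem{dmg} Del Moral, P. \& Guionnet, A. (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, \textbf{37}, 155--194.

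\bibitem{fg} Fang, W. \& Giles, M. B. (2018). Multilevel Monte Carlo method for ergodic SDEs without contractivity. arXiv:1803.05932.

\bibitem{ggh} Gess, B., Gvalani, R. S. \& Hu, S. (2026). Weak synchronisation for McKean-Vlasov SDEs. arXiv:2609.09100.

\bibitem{gmsvz} Giles, M. B., Majka, M. B., Szpruch, L., Vollmer, S. \& Zygalakis, K. (2016). Multilevel Monte Carlo methods for the approximation of invariant measures of stochastic differential equations. arXiv:1605.01384.

\bibitem{ht} Haji-Ali, A.-L. \& Tempone, R. (2018). Multilevel and multi-index Monte Carlo methods for the McKean-Vlasov equation. \emph{Stat. Comput.}, \textbf{28}, 923--935.

\bibitem{jklz} Jasra, A., Kamatani, K., Law, K. J. H. \& Zhou, Y. (2017). Multilevel particle filters. \emph{SIAM J. Numer. Anal.}, \textbf{55}, 3068--3096.

\bibitem{jy} Jasra, A. \& Yu, F. (2018). Central limit theorems for coupled particle filters. arXiv:1810.04900.

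\bibitem{nw} Ning, N. \& Wu, A. (2026). Bayesian inference for partially observed McKean-Vlasov SDEs with full distribution dependence. arXiv:2601.12515.

\bibitem{tak} Takeuchi, K. A., Chat\'e, H., Ginelli, F., Politi, A. \& Torcini, A. (2011). Extensive and subextensive chaos in globally coupled dynamical systems. \emph{Phys. Rev. Lett.}, \textbf{107}, 124101.

\bibitem{tk} Teramae, J. \& Kuramoto, Y. (2001). Strong desynchronizing effects of weak noise in globally coupled systems. arXiv:nlin/0102006.

\end{thebibliography}

\end{document}
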